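# Pearson-ADMM for Parallel MAP Inference at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast the linear programming (LP) relaxation of maximum a posteriori (MAP) inference can be solved in parallel. Bethe-ADMM and the best first-order methods converge at the rate $O(1/T)$. We present an algorithm called Pearson-ADMM, which runs the alternating direction method of multipliers (ADMM) along the central path with a Pearson $\chi^2$ penalty. For any graph with $k$ labels per node, we prove that its error after $T$ iterations is $O(k^2/T^2)$ times the total range of the potentials. The bound involves neither the size of the graph nor a condition number. Each iteration solves sparse linear systems, so for fixed $k$ accuracy $\epsilon$ takes parallel time $\tilde O(\epsilon^{-1/2})$. On a two-dimensional grid with $n$ nodes, the total work is $\tilde O(n\epsilon^{-1/2})$. We then prove that the exponent $1/2$ is optimal among all deterministic parallel algorithms, already for three labels, unless exponential time can be simulated in quasi-polynomial space.

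## 1 Introduction

MAP inference asks for the most probable configuration of a discrete graphical model. On graphs with cycles, the standard approach is to solve the LP relaxation over the local polytope. The models can have millions of nodes, so one wants a parallel algorithm whose number of iterations does not grow with the graph.

Existing solvers fall into two classes. First-order methods include ADMM [8, 22, 23], accelerated dual decomposition and message passing [13, 17], and area-convex methods [11, 27]. The best of them reach error $\epsilon$ per potential in $\tilde O(1/\epsilon)$ iterations. Interior point methods [19] depend only logarithmically on $\epsilon$, but their iteration count is about the square root of the size of the LP.

Fu, Wang and Banerjee [8] identified a tradeoff behind parallel MAP inference: small subproblems are cheap, but large ones should reach consensus sooner. Their Bethe-ADMM enlarges the subproblems from edges to trees, and keeps them tractable by replacing the Euclidean proximal term with an entropic one. Its proven rate is nevertheless $O(1/T)$, as for edges. This raises two questions. Can some choice of tractable subproblem and divergence improve the rate itself? If so, how far?

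We answer both. Our subproblem covers the whole graph, and it is tractable because it is Gaussian. Our divergence is Pearson's $\chi^2$, the quadratic part of the entropic divergence, taken at an anchor point that changes only logarithmically many times. In this norm the ADMM residual still decays as $1/T$. However, mixing the iterate with the anchor absorbs the residual up to its *square*. This gives the rate $O(1/T^2)$ on every graph (Theorem 1). The theorem holds for all box-constrained $\ell_1$ problems, without smoothness, strong convexity or an error bound. To our knowledge, it is the first dimension-free rate better than $O(1/T)$ for these problems or for the MAP relaxation.

An iteration takes polylogarithmic parallel time on every graph, although it may need superlinear work. On two-dimensional grids, and for binary models on any graph, the total work is also nearly linear in the graph size times $\epsilon^{-1/2}$ (Theorem 2).

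The rate cannot be improved further. If any deterministic parallel algorithm solves three-label models in time $\tilde O(\epsilon^{-\beta})$ with $\beta<1/2$, then $\mathrm{EXP}\subseteq\mathrm{DSPACE}(n^{O(\log n)})$ (Theorem 3). The algorithm is not restricted to message passing or to an oracle model.

Section 2 defines the problem and reviews earlier work. Section 3 presents Pearson-ADMM and its analysis, Section 4 proves the lower bound, and Section 5 concludes.

## 2 Background and Related Work

### 2.1 Problem Definition

Consider a pairwise Markov random field (MRF) on a graph $G=(V,E)$ with $k\ge2$ labels and potentials $f_\alpha$, $\alpha\in V\cup E$. We work with the nonnegative costs $\theta_\alpha=\max f_\alpha-f_\alpha$, and set

$$w_\alpha=\max\theta_\alpha,\qquad W=\sum_{\alpha\in V\cup E}w_\alpha .$$

The local polytope $L(G)$ consists of a distribution $\mu_u$ for each node and a joint distribution $\mu_e$ with marginals $\mu_u,\mu_v$ for each edge $e=(u,v)$. The relaxation is

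$$\mathrm{OPT}=\min_{\mu\in L(G)}\langle\theta,\mu\rangle . \tag{1}$$

A point $\mu\in L(G)$ is *$\epsilon$-accurate* if $\langle\theta,\mu\rangle\le\mathrm{OPT}+\epsilon W$, where $0<\epsilon<1$. For potentials of unit range, this means error $\epsilon$ per potential.

Let $N$ be the bit length of the input. A *parallel algorithm* is a family of Boolean circuits of fan-in two and size $\mathrm{poly}(N/\epsilon)$ that can be printed in space $\mathrm{polylog}(N/\epsilon)$. Its *time* is the circuit depth. The notation $\tilde O$ hides factors $\mathrm{polylog}(N/\epsilon)$.

### 2.2 Related Algorithms and Lower Bounds

For methods that access a bilinear problem through matrix-vector products, the rate $O(1/T)$ is optimal in general [24]. Acceleration with linear system solves gives $\epsilon^{-2/3}$ for $\ell_\infty$ regression, but with a factor polynomial in the dimension [3].

Several algorithms combine first-order steps with the central path. The closest to ours is ABIP [20], which applies ADMM to barrier subproblems in a fixed Euclidean norm. Its bound depends on the conditioning of the constraints. Xiong and Freund [29] rescale a first-order method by the barrier Hessian, whose weights are the squares of ours. Jiang, Kyng and Zöcklein [12] recenter a long-step method by mirror descent to solve dense LPs. For maximum flow, accelerated methods with electrical-flow projections appear in [18]. With $m$ unit-capacity edges, Kathuria, Liu and Sidford [16] reach additive error about $m^{1/3}$ in about $m^{1/3}$ iterations, each solving a nonlinear flow problem. This is one point on the curve $m/T^2$, which we obtain for arbitrary constraint matrices using linear systems.

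On the hardness side, Průša and Werner [26] encode every LP in a three-label model, which concerns exact solutions. Hardness of approximate LP in parallel or in small space arises from refereed games [7] and no-signaling proofs [10, 14, 15]. We use the sum-check protocol of [9] with the random linear combination of [4], and turn a protocol into local consistency tests as in [10]. Conditioning on several correct random answers is an idea of Kalai, Raz and Rothblum [15]. Our construction makes it economical enough in labels to match the algorithm.

## 3 Algorithm and Analysis

We first rewrite (1) as a saddle point problem and describe its central path as an intersection of two convex sets. We then state the algorithm and prove its rate.

### 3.1 A Primal-Dual Formulation

Let $x$ have the same coordinates as $\mu$, each in $[0,1]$. Write $x_{e\to u}$ for the marginal of $x_e$ on $u$, and let $\bar w_u=w_u+\sum_{e\ni u}w_e$. Define

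$$\Psi(x)=\langle\theta,x\rangle+\sum_{e\in E}\sum_{u\in e}w_e\|x_{e\to u}-x_u\|_1+\sum_{u\in V}\bar w_u|1-\mathbf 1^\top x_u| . \tag{2}$$

The following lemma uses the rounding of [1].

**Lemma 1** *Every $x\ge0$ can be rounded to some $\mu\in L(G)$ with $\langle\theta,\mu\rangle\le\Psi(x)$. In particular, $\min\Psi=\mathrm{OPT}$.*

*Proof:* Let $\mu_u=x_u/\mathbf 1^\top x_u$, or the uniform distribution if $x_u=0$. Then $\|\mu_u-x_u\|_1=|1-\mathbf 1^\top x_u|$.

For $e=(u,v)$, scale down each row of $x_e$ whose sum exceeds the corresponding entry of $\mu_u$ until the two are equal. The remaining mass is at least $1-\|x_{e\to u}-\mu_u\|_1$. Do the same for the columns, which removes mass at most $\|x_{e\to v}-\mu_v\|_1$. The row and column deficits $d_u,d_v\ge0$ now have the same total

$$\Delta\le\|x_{e\to u}-\mu_u\|_1+\|x_{e\to v}-\mu_v\|_1 .$$

If $\Delta>0$, add $d_ud_v^\top/\Delta$. The result $\mu_e$ has the required marginals. Since $\theta_e\ge0$, its cost exceeds that of $x_e$ by at most $w_e\Delta$. Summing and using the triangle inequality gives the first claim. The second follows because $\Psi(\mu)=\langle\theta,\mu\rangle$ on $L(G)$. ■

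Thus (1) is an instance of

$$\min_{0\le x\le 1}\ \Psi(x)=\langle c,x\rangle+\|Ax-b\|_1 . \tag{3}$$

Let $\Lambda$ be the sum of the absolute values of all entries of $A$, $b$ and $c$. For (2),

$$\Lambda\le(3k^2+4k+2)W\le6k^2W . \tag{4}$$

From now on $A$, $b$ and $c$ are arbitrary.

**The saddle point problem.** We have $\Psi(x)=\max_{0\le y\le1}\mathcal L(x,y)$, where $\mathcal L(x,y)=\langle c,x\rangle+\langle2y-\mathbf 1,Ax-b\rangle$. For $z=(x,y)$, let

$$F(z)=\big(c+A^\top(2y-\mathbf 1),\ -2(Ax-b)\big).$$

For all $z,z'$, direct expansion gives

$$\langle F(z)-F(z'),z-z'\rangle=0,\qquad \langle F(z'),z-z'\rangle=\mathcal L(x,y')-\mathcal L(x',y). \tag{5}$$

Set $\omega_i=|c_i|+\|A_{\cdot i}\|_1$ for a coordinate of $x$, and $\omega_i=2(|b_i|+\|A_{i\cdot}\|_1)$ for a coordinate of $y$. Coordinates with $\omega_i=0$ do not affect $\mathcal L$ and are deleted. Then $|F_i(z)|\le\omega_i$ on the unit cube, and $\Omega:=\sum_i\omega_i\le3\Lambda$.

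**Slack variables.** Each coordinate $i$ gives two indices $j=(i,+)$ and $j=(i,-)$, of weight $\pi_j=\omega_i/(2\Omega)$. These weights sum to one. For a pair $p=(r,s)$ of vectors indexed by $j$, write

$$\Gamma(p)=\langle r,s\rangle_\pi=\sum_j\pi_jr_js_j,\qquad \Sigma(p)=\sum_j\pi_j(r_j+s_j).$$

Squares, quotients, and positive and negative parts of vectors are taken coordinatewise. Let $\mathcal S$ be the affine space of all $(r,s)$ such that, for some real vector $z$,

$$r_{i,+}=z_i,\qquad r_{i,-}=1-z_i,\qquad s_{i,+}-s_{i,-}=F_i(z)/\omega_i .$$

No signs are imposed in $\mathcal S$. By (5), any $p,p'\in\mathcal S$ satisfy $\langle r-r',s-s'\rangle_\pi=0$, that is,

$$\langle r,s'\rangle_\pi+\langle r',s\rangle_\pi=\Gamma(p)+\Gamma(p'). \tag{6}$$

Fixing $p'$ shows that $\Gamma$ is affine on $\mathcal S$. For $0<\nu\le1$, define

$$\mathcal A_\nu=\{p\in\mathcal S:\Gamma(p)=\nu\},\qquad \mathcal K_\nu=\{(r,s):0\le r_j,s_j\le3,\ r_js_j\ge\nu\ \ \forall j\}.$$

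The set $\mathcal A_\nu$ is affine, and $\mathcal K_\nu$ is a product of convex sets in the plane. They meet at the point of the central path with parameter $\nu$.

**Lemma 2** *For $0<\nu\le1$, the set $\mathcal A_\nu\cap\mathcal K_\nu$ is nonempty.*

*Proof:* The function $g(\zeta)=\nu/\zeta-\nu/(1-\zeta)$ is a continuous decreasing bijection from $(0,1)$ to $\mathbb R$. By Brouwer's theorem, the map $z\mapsto(g^{-1}(F_i(z)/\omega_i))_i$ has a fixed point $z$ in the open cube. Let $r$ correspond to $z$ and put $s_j=\nu/r_j$. Then $(r,s)\in\mathcal A_\nu$. The smaller of $s_{i,+}$ and $s_{i,-}$ is at most $2\nu$, and they differ by at most $1$. Hence $(r,s)\in\mathcal K_\nu$. ■

### 3.2 Pearson-ADMM

The algorithm maintains an *anchor* $a\in\mathcal K_\nu$ and a *companion* $\hat a\in\mathcal S$. The anchor defines the Pearson norm

$$\|p\|_a^2=\Sigma(p^2/a),$$

and $\Pi$ denotes projection in this norm. We start with $\nu=1$ and

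$$a=\hat a=(r,s),\qquad r_j=\tfrac12,\qquad s_{i,\pm}=2+\big(\pm F_i(\tfrac12\mathbf 1)/\omega_i\big)_+ . \tag{7}$$

A *phase* starts from $p^0=a$ and $\lambda^0=0$, and performs $T_\nu=\lceil8/\sqrt\nu\rceil$ iterations of ADMM:

$$q^{t+1}=\Pi_{\mathcal A_\nu}(p^t-\lambda^t), \tag{8}$$

$$p^{t+1}=\Pi_{\mathcal K_\nu}(q^{t+1}+\lambda^t), \tag{9}$$

$$\lambda^{t+1}=\lambda^t+q^{t+1}-p^{t+1}. \tag{10}$$

Let $\bar p$ and $\bar q$ be the averages of $p^t$ and $q^t$ over $t=1,\dots,T_\nu$. The phase ends with

$$a\leftarrow\tfrac34\bar p,\qquad \hat a\leftarrow\tfrac34\bar q+\tfrac14\hat a,\qquad \nu\leftarrow\nu/2 . \tag{11}$$

After the last phase, we take the vector $\hat z$ underlying $\hat a$, clip it to the unit cube, and output the result $\bar z=(\bar x,\bar y)$.

The projections need not be exact. Each may return any point of its target set within $\|\cdot\|_a$-distance $\eta=1/(40T_\nu)$ of the exact projection.

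**Updating $p$:** Problem (9) splits into independent problems in two variables $(r_j,s_j)$. Each reduces to equations of degree at most four.

**Updating $q$:** To project onto $\mathcal S$, first minimize over $s$ with $z$ fixed. What remains is a weighted sum of squares of the terms $z_i-\text{const}$ and $F_i(z)-\text{const}$. Its normal equations split into two systems, with matrices

$$D_1+A^\top D_2A\qquad\text{and}\qquad D_3+AD_4A^\top, \tag{12}$$

where the $D_i$ are positive diagonal. The Woodbury identity reduces the second to the form of the first. The constraint $\Gamma=\nu$ then requires a correction along one direction. The matrices and this direction are fixed during a phase. For (2), the first matrix couples an edge only to its endpoints, so solving with it amounts to finding the mean of a Gaussian MRF on the factor graph of $G$.

### 3.3 Convergence

We call $(a,\hat a)$ *$\nu$-centered* if

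$$a\in\mathcal K_\nu,\qquad \hat a\in\mathcal S,\qquad \Gamma(\hat a)\le3\nu,\qquad \Sigma\big((a-\hat a)_+\big)\le\nu . \tag{13}$$

The initial pair (7) is $1$-centered. We first show that a centered anchor is within constant Pearson distance of the central path, even though its coordinates can be as small as $\nu/3$.

**Lemma 3** *Let $(a,\hat a)$ be $\nu$-centered and $p^*\in\mathcal A_\nu\cap\mathcal K_\nu$. Then $\|a-p^*\|_a^2\le27$.*

*Proof:* Write $a=(r,s)$, $\hat a=(\hat r,\hat s)$ and $p^*=(r^*,s^*)$. We use $r_js_j\ge\nu$, then $0\le p^*\le3$ with the last condition of (13), and then (6):

$$
\begin{aligned}
\nu\,\Sigma(p^*/a)&\le\langle r^*,s\rangle_\pi+\langle r,s^*\rangle_\pi\\
&\le\langle r^*,\hat s\rangle_\pi+\langle\hat r,s^*\rangle_\pi+3\nu\\
&=\Gamma(p^*)+\Gamma(\hat a)+3\nu\le7\nu .
\end{aligned}
$$

Therefore

$$\|a-p^*\|_a^2\le\Sigma(a)+\Sigma\big((p^*)^2/a\big)\le6+3\,\Sigma(p^*/a)\le27 .\qquad■$$

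The next lemma is the usual residual bound for ADMM, obtained through its Douglas–Rachford form [6].

**Lemma 4** *If a phase starts from a $\nu$-centered pair, then $\|\bar p-\bar q\|_a^2\le4\nu/9$.*

*Proof:* Let $\zeta^t=p^t+\lambda^t$, so that $\zeta^0=a$ and $\zeta^{t+1}=q^{t+1}+\lambda^t$. With exact projections, $p^t=\Pi_{\mathcal K_\nu}\zeta^t$ and

$$\zeta^{t+1}=\tfrac12\zeta^t+\tfrac12(2\Pi_{\mathcal A_\nu}-I)(2\Pi_{\mathcal K_\nu}-I)\zeta^t .$$

Reflections in closed convex sets are nonexpansive, so this map is nonexpansive. It fixes the point $p^*$ from Lemma 2.

With inexact projections, $p^t$ and $\lambda^t=\zeta^t-p^t$ each have error at most $\eta$, and $q^{t+1}$ has error at most $3\eta$. Hence $\zeta^{t+1}$ is within $4\eta$ of the displayed value. Writing $T=T_\nu$ and using Lemma 3,

$$\|\lambda^T\|_a\le\|\zeta^T-\Pi_{\mathcal K_\nu}\zeta^T\|_a+\eta\le\|\zeta^T-p^*\|_a+\eta\le\sqrt{27}+5T\eta\le\tfrac{16}3 .$$

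Summing (10) gives $\bar q-\bar p=\lambda^T/T$. The claim follows from $T\ge8/\sqrt\nu$. ■

We now show that only the square of this residual enters the invariant.

**Lemma 5** *A phase turns a $\nu$-centered pair into a $(\nu/2)$-centered pair.*

*Proof:* Let $(a^+,\hat a^+)$ be the result of (11). By convexity $\bar p\in\mathcal K_\nu$, so $a^+\in\mathcal K_{9\nu/16}\subseteq\mathcal K_{\nu/2}$. Since $\bar q\in\mathcal A_\nu$ and $\Gamma$ is affine on $\mathcal S$, we have $\hat a^+\in\mathcal S$ and

$$\Gamma(\hat a^+)\le\tfrac34\nu+\tfrac14\cdot3\nu=3\nu/2 .$$

With $d=\bar p-\bar q$,

$$a^+-\hat a^+=\tfrac14(3d-a)+\tfrac14(a-\hat a).$$

The inequality $(3d-2a)^2\ge0$ gives $3d-a\le9d^2/(4a)$ in every coordinate. By Lemma 4,

$$\Sigma\big((a^+-\hat a^+)_+\big)\le\tfrac9{16}\|d\|_a^2+\tfrac\nu4\le\tfrac\nu2 .\qquad■$$

**Lemma 6** *The output obtained from a $\nu$-centered pair satisfies $\Psi(\bar x)-\min\Psi\le8\Omega\nu$.*

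*Proof:* Write $\hat a=(\hat r,\hat s)$. Since $a\ge0$, (13) gives $\Sigma(\hat a_-)\le\nu$. Let $z'=(x',y')$ be any point of the unit cube, with corresponding vector $r'$, so that $0\le r'\le1$. By (5),

$$\mathcal L(\bar x,y')-\mathcal L(x',\bar y)=\langle F(z'),\bar z-\hat z\rangle+\langle F(\hat z),\hat z-z'\rangle .$$

The first term is at most $\sum_i\omega_i|\bar z_i-\hat z_i|=2\Omega\sum_j\pi_j(\hat r_j)_-$. The second equals $2\Omega\langle\hat r-r',\hat s\rangle_\pi$, which is at most $2\Omega\big(\Gamma(\hat a)+\sum_j\pi_j(\hat s_j)_-\big)$. Their sum is at most $2\Omega(3\nu+\nu)$.

Choose $y'$ with $\mathcal L(\bar x,y')=\Psi(\bar x)$ and let $x'$ minimize $\Psi$. Since $\mathcal L(x',\bar y)\le\Psi(x')$, the claim follows. ■

**Theorem 1** *For any problem (3), $h$ phases of Pearson-ADMM use $T\le22\cdot2^{h/2}$ iterations in total and give*

$$\Psi(\bar x)-\min\Psi\le24\Lambda\,2^{-h}=O(\Lambda/T^2).$$

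*For any pairwise MRF with $k$ labels, an $\epsilon$-accurate point of $L(G)$ is obtained in at most $400\,k/\sqrt\epsilon$ iterations and $O(\log(k/\epsilon))$ phases.*

*Proof:* We have $T\le\sum_{i<h}9\cdot2^{i/2}\le22\cdot2^{h/2}$. By Lemma 5, the final pair is $2^{-h}$-centered. Lemma 6 and $\Omega\le3\Lambda$ give the error bound. For an MRF, take the least $h$ with $2^h\ge144k^2/\epsilon$, and apply (4) and Lemma 1. ■

### 3.4 Parallel Time and Total Work

We use three known results on linear systems.

- Nonsingular rational systems can be solved exactly by uniform circuits of polynomial size and polylogarithmic depth [2].
- A positive definite matrix with the pattern of an $n$-node two-dimensional grid, with blocks of constant size, can be factored in $O(n^{1.19})$ arithmetic operations by nested dissection and fast matrix multiplication. Each solve then costs $O(n\log n)$ [21].
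- Symmetric diagonally dominant systems with polynomial condition number can be solved to inverse-polynomial accuracy, with high probability, in nearly linear work and polylogarithmic depth [25].

**Theorem 2** *An $\epsilon$-accurate point of $L(G)$ can be computed:*

*(a) for every pairwise MRF, in parallel time $\tilde O(k\epsilon^{-1/2})$;*

*(b) for fixed $k$ on a two-dimensional grid with $n$ nodes, in $n\epsilon^{-1/2}\,\mathrm{polylog}(2/\epsilon)$ arithmetic operations;*

*(c) for $k=2$ on any graph with polynomially bounded integer costs, by a randomized algorithm with work $\tilde O((|V|+|E|)\epsilon^{-1/2})$ and depth $\tilde O(\epsilon^{-1/2})$.*

*Proof:* (a) Since $a\ge\nu/3$, we have $\|p\|_a\le\sqrt{6/\nu}\,\|p\|_\infty$. A dyadic grid with $O(\log(k/\epsilon))$ bits therefore suffices for the tolerance $\eta$.

In (9), round the projection upward to this grid, which keeps it in $\mathcal K_\nu$. In (8), round the argument to the grid and apply the exact projection. This is a rational affine map computed once per phase, so all $q^t$ in a phase share a denominator. The new anchor has $O(\log(k/\epsilon))$ bits per entry, and all other numbers have polynomial length. Each iteration, each update (11) and the final rounding thus take polylogarithmic depth.

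(b) Let $l=\lceil2/\epsilon\rceil$ and consider the $l$ diagonal shifts of the tiling by $l\times l$ blocks. Each edge is cut by exactly one shift, so some shift cuts weight at most $\epsilon W/2$. Delete these edges, solve the remaining model to accuracy $\epsilon/2$, and give each deleted edge the product of its node marginals.

The systems (12) split over the blocks. After the edge variables are eliminated, each has the pattern of a grid with at most $l^2$ nodes. Factoring costs $O(nl^{0.38})$ per phase, and an iteration costs $n\,\mathrm{polylog}(l)$.

(c) Use one variable $x_u=\mu_u(1)$ per node. A binary edge cost is a sum of unary terms and a nonnegative multiple of the indicator of disagreement or of agreement. Minimizing over $\mu_e$ turns these indicators into $|x_u-x_v|$ and $|x_u+x_v-1|$. Up to a constant, (1) therefore has the form (3) with $\Lambda=O(W)$, and each row of $A$ has two nonzero entries of equal magnitude.

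The matrices $D+A^\top D'A$ are then diagonally dominant and polynomially conditioned. An approximate solve gives a point of $\mathcal S$ close to the projection. Adding a constant $\delta$ to every $s_j$ stays in $\mathcal S$ and changes $\Gamma$ by $\delta/2$, so we can restore $\Gamma=\nu$. Inverse-polynomial solver accuracy keeps the total error below $\eta$. ■

For comparison with (b), first-order methods take $\tilde O(n/\epsilon)$ operations. The $\tilde O(n^{3/2})$ interior point method for planar LPs [5], applied to the same blocks, also takes $\tilde O(n/\epsilon)$.

### 3.5 Extension to MRFs with General Factors

For factors of arity at most $\rho$, define (2) with factors in place of edges. Lemma 1 still holds: scale down along one variable at a time, and then add the tensor product of the deficits, normalized to mass $\Delta$. Now $\Lambda=O(\rho k^\rho W)$, so Theorem 1 gives $O(\sqrt{\rho k^\rho/\epsilon})$ iterations.

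## 4 Optimality of the Rate

We encode an arbitrary circuit of depth $D$ in a three-label model for which accuracy about $D^{-2}$ reveals the output. An algorithm with exponent below $1/2$ would then make every circuit shallower, and this can be repeated.

The intermediate object is an *agreement model*. Its nodes may have different label sets. Each edge $e=(u,v)$ has a weight $w_e$ and maps $\psi_{eu},\psi_{ev}$ from the two label sets to a common set, and it costs $w_e$ when the two images differ. For given node marginals, the least LP cost is

$$\mathcal E(\mu)=\sum_{e=(u,v)}\frac{w_e}2\|\psi_{eu}\mu_u-\psi_{ev}\mu_v\|_1, \tag{14}$$

where $\psi\mu$ is the image measure. A node with one label lets an edge compare a value with a constant.

### 4.1 Queries to a Circuit

Let $C$ be a circuit of NAND gates with constant inputs, size at most $S$ and depth at most $D$, where $S,D\ge2$. Number its gates by $\{0,1\}^m$, where $m=O(\log S)$ and the output is gate $0$. Let $g'$ and $g''$ be the inputs of gate $g$.

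Make layers $0,\dots,D$, each a copy of $C$ whose gates read from the preceding layer. Each of the two constants is computed as the NAND of the other with itself. In layer $0$, the constants have their values and all other gates are $0$. A gate of depth $i$ is then correct from layer $i$ onward.

Let $\mathbb F$ be a field of prime order $q\ge3$, let $\mathcal P$ be the set of univariate polynomials over $\mathbb F$ of degree at most two, and put $M=2m+1$. Let $\chi_g$ be the multilinear indicator of $g$, and let $Z_i:\mathbb F^m\to\mathbb F$ be the multilinear extension of the values in layer $i$. For $\rho=(\rho',\rho'',\alpha)\in\mathbb F^m\times\mathbb F^m\times\mathbb F=\mathbb F^M$, define

$$
\begin{aligned}
\Phi_i(\rho)&=Z_i(\rho')+\alpha Z_i(\rho''),\\
H_\rho(X,Y)&=\sum_g\big(\chi_g(\rho')+\alpha\chi_g(\rho'')\big)\chi_{g'}(X)\chi_{g''}(Y),\\
Q_{i,\rho}(X,Y)&=H_\rho(X,Y)\big(1-Z_{i-1}(X)Z_{i-1}(Y)\big).
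\end{aligned}
$$

For $i\ge1$, the sum of $Q_{i,\rho}$ over $\{0,1\}^{2m}$ is $\Phi_i(\rho)$. The output of $C$ is $\Phi_D(0)$.

A *query* in layer $i\ge1$ is a triple $\gamma=(i,\rho,r)$, where $r$ is a string of at most $2m$ field elements. Its value is

$$\mathrm{val}(\gamma)=\sum_{r'\in\{0,1\}^{2m-|r|}}Q_{i,\rho}(r,r').$$

Thus $\mathrm{val}(i,\rho,\emptyset)=\Phi_i(\rho)$, which we take as the definition for $i=0$. For $i\ge1$ we define successors $\gamma\xi$, $\xi\in\mathbb F$, and a map $\phi_\gamma:\mathcal P\to\mathbb F$:

- If $|r|<2m$, then $\gamma\xi=(i,\rho,(r,\xi))$ and $\phi_\gamma(P)=P(0)+P(1)$.
- If $|r|=2m$, then $\gamma\xi=(i-1,(r,\xi),\emptyset)$ and $\phi_\gamma(P)=H_\rho(r)\big(1-P(0)(P(1)-P(0))\big)$.

The following is the basic step of the sum-check protocol [4, 9].

**Lemma 7** *The function $P_\gamma(\xi)=\mathrm{val}(\gamma\xi)$ belongs to $\mathcal P$ and satisfies $\phi_\gamma(P_\gamma)=\mathrm{val}(\gamma)$. If $P\in\mathcal P$ and $\phi_\gamma(P)\ne\mathrm{val}(\gamma)$, then $P(\xi)=\mathrm{val}(\gamma\xi)$ for at most two values of $\xi$.*

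*Proof:* For $|r|<2m$, the first claim holds because $Q_{i,\rho}$ has degree at most two in each variable. For $r=(X,Y)$, it holds because $P_\gamma(\xi)=Z_{i-1}(X)+\xi Z_{i-1}(Y)$. In the second claim $P\ne P_\gamma$, so $P-P_\gamma$ has at most two roots. ■

### 4.2 An Agreement Model

Following one chain of queries through all layers would need $q\ge D$, and hence at least $D^3$ labels. We use a much smaller field and keep answers from several consecutive layers in each label.

Fix a constant integer $t\ge1$. Let $q$ be the least prime with $q\ge16tMD^{1/t}$, and put $J_i=\min(t,i)$. Let $\gamma_i=(i,\rho_i,\emptyset)$, where $\rho_D=0$ and $\rho_0,\dots,\rho_{D-1}$ are independent and uniform in $\mathbb F^M$. There are two kinds of nodes.

- *Windows.* For $0\le i\le D$ and $0\le j\le J_i$, there is a node for each possible value of $U_{i,j}=(\gamma_i,\gamma_{i-1},\dots,\gamma_{i-j})$. Its labels are vectors $\mathbf a=(a_0,\dots,a_j)\in\mathbb F^{j+1}$. Coordinate $l$ is *right* if $a_l=\mathrm{val}(\gamma_{i-l})$, and *wrong* otherwise.
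- *Walk nodes.* For $1\le j\le J_i$ and $0\le l<jM$, there is a node for each $(U_{i,j-1},\xi_1,\dots,\xi_l)$. Its query is $\gamma=\gamma_i\xi_1\cdots\xi_l$, and its labels are pairs $(\mathbf a,P)\in\mathbb F^j\times\mathcal P$.

The edges are grouped into *tests*. A test is a random edge, and each of its possible edges is weighted by its probability. Every test thus has total weight one.

**Walk tests.** For $1\le j\le J_i$, draw $U_{i,j-1}$ and independent uniform $\xi_1,\dots,\xi_{jM}\in\mathbb F$. Consider the path that starts at $U_{i,j-1}$, visits the walk nodes with $l=0,\dots,jM-1$, and ends at the window $(U_{i,j-1},\gamma_i\xi_1\cdots\xi_{jM})$. This last window has the distribution of $U_{i,j}$.

Each of the $jM+1$ edges of the path is a test. It compares a vector in $\mathbb F^{j+1}$ sent by the earlier node with one read by the later node:

- The first window sends $(\mathbf a,a_0)$.
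- Walk node $l$ reads $(\mathbf a,\phi_\gamma(P))$ and sends $(\mathbf a,P(\xi_{l+1}))$.
- The last window reads its label.

**Shift tests.** For $1\le i\le D$, compare the label of $U_{i,J_i}$, with coordinate $0$ deleted, to the label of $U_{i-1,J_i-1}$.

**Boundary tests.** Compare the label of $U_{0,0}$ with $\Phi_0(\rho_0)$, and the label of $U_{D,0}$ with $1$.

The model has at most $K=q^{t+3}$ labels per node and total weight $O(DM)$. Its description uses only $\Phi_0$ and the wiring polynomials $H_\rho$, so it can be written down without evaluating $C$.

**Lemma 8** *If $C$ outputs $1$, some labeling has cost $0$. If $C$ outputs $0$, then $\mathcal E(\mu)\ge1/6$ for all node marginals $\mu$.*

*Proof:* If $C$ outputs $1$, the true values and the polynomials $P_\gamma$ pass every test by Lemma 7.

Suppose $C$ outputs $0$. Probabilities below refer to a random node and a label drawn from its marginal. Let $R_{i,j}$ be the probability that all coordinates at $U_{i,j}$ are right. Let $B_{i,j}$ be the probability that coordinate $0$ is wrong and all the others are right.

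The cost of a test in (14) is an expected total variation distance. Hence, for any event determined by the edge and the compared vector, the probabilities at the two ends differ by at most that cost. Let $\kappa_{ij}$ be the total cost of the walk tests for $(i,j)$, and let $\kappa_i$ be the cost of shift test $i$.

Along the walk $(i,j)$, the vector $\mathbf a\in\mathbb F^j$ is compared on every edge. Following the event that it is entirely right gives

$$R_{i,j-1}\ge R_{i,j}-\kappa_{ij}. \tag{15}$$

Let $\mathcal B$ be the event that $a_0$ is wrong and $a_1,\dots,a_{j-1}$ are right. In the same way, $\mathcal B$ has probability at most $B_{i,j-1}+\kappa_{ij}$ at the last window.

Next follow the event that $\mathcal B$ holds and the last compared coordinate differs from the value of the current query. For the vector sent by the first window, it has probability $B_{i,j-1}$. Crossing an edge loses at most the cost of that test. Passing through walk node $l$ retains at least a fraction $1-2/q$, by Lemma 7 and because the marginal of that node does not depend on $\xi_{l+1}$. With $\delta=2tM/q$, this event therefore has probability at least $(1-\delta)B_{i,j-1}-\kappa_{ij}$ at the last window.

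Subtracting the two estimates gives $B_{i,j}\le\delta B_{i,j-1}+2\kappa_{ij}$, and so

$$B_{i,J_i}\le\delta^{J_i}+2\sum_j\kappa_{ij}. \tag{16}$$

The probability that all coordinates of $U_{i,J_i}$ other than coordinate $0$ are right is $R_{i,J_i}+B_{i,J_i}$. The shift test and (15) give

$$R_{i,J_i}+B_{i,J_i}\ge R_{i-1,J_i-1}-\kappa_i\ge R_{i-1,J_{i-1}}-\kappa_i-\sum_j\kappa_{i-1,j}. \tag{17}$$

Sum (17) over $i$, substitute (16), and apply (15) in layer $D$. We obtain

$$R_{D,0}\ge R_{0,0}-\sum_{i=1}^D\delta^{J_i}-\sum_i\kappa_i-3\sum_{i,j}\kappa_{ij}.$$

The boundary tests cost at least $1-R_{0,0}$ and $R_{D,0}$. Since $\delta\le\frac18D^{-1/t}$,

$$3\,\mathcal E(\mu)\ge1-\sum_{i\ge1}\delta^i-D\delta^t\ge1-\tfrac17-\tfrac18\ge\tfrac12 .\qquad■$$

### 4.3 Reduction to Three Labels

We use addition gadgets in the style of [26], keeping track of their total weight.

**Lemma 9** *Consider an agreement model of total weight $W_0$ whose label sets and comparison sets have size at most $K$. It can be converted to a three-label MRF with $W=O(KW_0)$ and $\mathrm{OPT}\ge2\min\mathcal E$. If the agreement model has a labeling of cost $0$, then $\mathrm{OPT}=0$.*

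*Proof:* The new labels are $0,1,2$, and the *value* of a node is its marginal probability of $\{1,2\}$.

A *tie* of weight $w$ between a set $I$ of labels at $u$ and a set $I'$ at $v$ is an edge that costs $w$ when exactly one of the two labels lies in its set. Its LP cost is at least $w|\mu_u(I)-\mu_v(I')|$. Taking $I'$ empty or full at a fresh node ties a probability to $0$ or $1$.

An *adder* is a new node whose probabilities of $\{1\}$ and of $\{2\}$ are tied to two given values. A chain of adders starting from $0$ computes a sum. If its ties have weight $w$, their LP cost is at least $w$ times the error of that sum.

Create a node for every original node $u$ and label $a$, and call its value $x_u(a)$. For each edge $e=(u,v)$, use separate chains to compute all coordinates of $\psi_{eu}x_u$ and $\psi_{ev}x_v$, and tie corresponding coordinates together. Also compute $\mathbf 1^\top x_u$ and $\mathbf 1^\top x_v$ and tie them to $1$. This takes $O(K)$ ties, each of weight $w_e$. By the triangle inequality, their LP cost is at least

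$$w_e\big(\|\psi_{eu}x_u-\psi_{ev}x_v\|_1+|1-\mathbf 1^\top x_u|+|1-\mathbf 1^\top x_v|\big)\ge w_e\|\psi_{eu}\mu_u-\psi_{ev}\mu_v\|_1,$$

where $\mu_u$ is the normalization of $x_u$ as in Lemma 1. Summing over $e$ gives the lower bound.

For a labeling of cost $0$, let each $x_u$ be the indicator of the chosen label. All partial sums are then $0$ or $1$, and every tie can be satisfied. ■

### 4.4 The Lower Bound

**Theorem 3** *Let $0\le\beta<1/2$. Suppose a parallel algorithm estimates $\mathrm{OPT}$ to within $\epsilon W$ for all three-label MRFs in time $\tilde O(\epsilon^{-\beta})$. Then $\mathrm{EXP}\subseteq\mathrm{DSPACE}(n^{O(\log n)})$.*

*Proof:* Choose constants $t$ and $\sigma\in(0,1)$ with $(2+3/t)\beta\le1-\sigma$. Given $C$, Lemmas 8 and 9 produce a three-label MRF with $\mathrm{OPT}=0$ if $C$ outputs $1$, and $\mathrm{OPT}\ge1/3$ otherwise. Its total weight is

$$W=O(q^{t+3}DM)=O(D^{2+3/t}M^{t+4}).$$

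Its nodes are indexed by $O(M)$ field elements and a few counters, so its bit length satisfies $\log N=O(M\log(DM))$. It can be printed in space $\mathrm{polylog}(N)$, since $H_\rho$ and $\Phi_0$ are explicit sums over the gates.

Hardwire this MRF into the assumed algorithm, with $\epsilon$ the largest power of $1/2$ not exceeding $1/(7W)$, and compare the answer with $1/6$. After conversion to NAND gates, this is a circuit $C'$ with the same output as $C$. For a constant $c$, it has size at most $S'$ and depth at most $D'$, where

$$\log S'=c\log S\cdot\log(D\log S),\qquad \log D'=(1-\sigma)\log D+c\log\log S' . \tag{18}$$

The map from $C$ to $C'$ is computable in space $\mathrm{polylog}(S')$.

Now take a language in EXP. For an input of length $n$, the computation tableau is a circuit, printable in polynomial space, with bounds $\log S_0=\log D_0=p$ for some polynomial $p=p(n)\ge n$. Apply the transformation $h=\lceil\sigma^{-1}\ln p\rceil$ times. For large $n$ and all $i\le h$, we claim that

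$$\log D_i\le p,\qquad \log S_i\le p^{2i+1}.$$

Suppose these hold for some $i<h$. Then $\log(D_i\log S_i)\le2p$, so (18) gives $\log S_{i+1}\le2cp^{2i+2}\le p^{2i+3}$. It also gives

$$\log D_{i+1}\le(1-\sigma)\log D_i+c(2h+1)\log p\le p ,$$

which proves the claim. Unrolling the last recurrence,

$$\log D_h\le(1-\sigma)^hp+\frac c\sigma(2h+1)\log p=O(\log^2n).$$

Thus $D_h$ and $\log S_h$ are both $n^{O(\log n)}$.

A depth-first traversal evaluates the last circuit in space $O(D_h\log S_h)$. Whenever a bit of one of the circuits is needed, we recompute it from the preceding circuit. This uses additional space $h\cdot\mathrm{polylog}(S_h)$. The total is $n^{O(\log n)}$. ■

For comparison, Williams' simulation of time $\tau$ in space $O(\sqrt{\tau\log\tau})$ [28] still needs exponential space for EXP. Unless the collapse in Theorem 3 occurs, no deterministic method with polylogarithmic parallel time per iteration has rate $\tilde O(1/T^{2+\delta})$ for any $\delta>0$.

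Some polynomial dependence on $k$ is necessary as well. Apply the same proof directly to the model of Lemma 8, duplicating labels so that every node has $k=q^{t+3}$ of them. Under the same assumption, this excludes time $\tilde O(k^{\beta'}\epsilon^{-\beta})$ whenever $\beta,\beta'\ge0$ and $\beta+\beta'<1$. Conversely, for agreement models, which include Potts models, we can use (14) in place of the edge terms of (2). Then $\Lambda=O(kW)$ and Pearson-ADMM takes time $\tilde O(\sqrt{k/\epsilon})$. On the class of agreement models, both exponents are therefore optimal.

## 5 Conclusions

We have shown that ADMM with a Pearson penalty solves the MAP relaxation at the rate $O(1/T^2)$ on every graph. For each fixed $k\ge3$, the resulting exponent $1/2$ in the parallel time is optimal unless exponential time collapses to quasi-polynomial space. The results are theoretical, and we have not evaluated the algorithm experimentally.

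Two questions remain. For general potentials, the factor multiplying $\epsilon^{-1/2}$ lies between $\sqrt k$ and $k$. Also, on general graphs with $k\ge3$, we do not know whether the rate can be attained with nearly linear work per iteration.
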